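\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\title{Nonlinear Dimension Reduction via Local Extensions:\\ A Quasi-Polynomial Bicriteria Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a low-dimensional Euclidean embedding whose distortion is nearly optimal for the given input. Let $\opt_d(X)$ be the least distortion of an embedding of an $n$-point metric space $X$ into $\R^d$. For every fixed $d$, it is NP-hard to approximate $\opt_d(X)$ within a factor of $n^{\Omega(1/d)}$. We show that the problem becomes much easier if the embedding may use extra coordinates, even when their number is independent of $X$.
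\begin{itemize}
\item For all fixed $d$ and $\eps$, we give a deterministic quasi-polynomial-time algorithm that embeds every finite metric space $X$ into $\R^{O(d^2/\eps^2)}$ with distortion at most $(1+\eps)\,\opt_d(X)$.
\item We prove a local-to-global theorem for bi-Lipschitz extensions. For fixed $d$, $D$, and $\eps$, there is a bound $q=\mathrm{polylog}\,n$ with the following property. Suppose that there is a nonempty family of non-contracting $D$-Lipschitz maps from subsets of $X$ to $\R^d$, closed under restriction, in which every map on fewer than $q$ points extends to any further point. Then $X$ embeds into $\R^{O(d^2/\eps^2)}$ with distortion $(1+\eps)D$.
\end{itemize}
As an application, suppose that a map on a subset of $X$ has an outer extension $X\to\R^d$ with distortion $D$. For fixed $d$, $D$, and $\eps$, we find in quasi-polynomial time an outer extension into $\R^{O(d^2/\eps^2)}$ with distortion $(3+\eps)D$.
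\end{abstract}

\section{Introduction}
In this paper, we study dimension reductions that compete with the best low-dimensional embedding of their input. Recall that a map $f$ from a metric space $(X,\rho)$ to $\R^d$ has distortion at most $D$ if, for some $\alpha>0$ and all $x,y\in X$, we have $\alpha\rho(x,y)\le\|f(x)-f(y)\|\le \alpha D\rho(x,y)$. We write $\opt_d(X)$ for the least distortion of a map from $X$ to $\R^d$.

The Johnson--Lindenstrauss lemma embeds every $n$-point Euclidean set into $\R^{O(\log n/\eps^2)}$ with distortion $1+\eps$~\cite{JL84}. In the worst case, nonlinear maps do no better~\cite{LN17}. On a particular input, however, they may do much better: points that lie near a curved surface may have a good embedding into $\R^3$, no matter how many of them there are. The main reason to consider nonlinear dimension reduction is the hope of finding such an embedding when it exists.

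\paragraph{Embeddings with extra coordinates.}
If we insist on the exact dimension, this task is intractable. Matou\v{s}ek and Sidiropoulos~\cite{MS10} proved that for every fixed $d\ge3$ it is NP-hard to distinguish spaces with $\opt_d(X)=O(1)$ from spaces with $\opt_d(X)\ge n^{\Omega(1/d)}$. Their proof is topological and relies on the fact that a sphere separates $\R^d$.

Topology also obstructs the extension of bi-Lipschitz maps. Mahabadi, Makarychev, Makarychev, and Razenshteyn~\cite{MMMR18} removed that obstruction by allowing \emph{outer} extensions, which may use additional coordinates, and they built nonlinear dimension reductions from such extensions. They observed that semidefinite programming finds the best outer extension, just as it finds the best Euclidean embedding~\cite{LLR95}. However, it does not control the number of additional coordinates. This leads to the following question.
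\begin{quote}
Suppose that a metric space embeds into $\R^d$ with distortion $D$. Can we efficiently find an embedding with distortion close to $D$ whose dimension is bounded in terms of $d$?
\end{quote}

A natural approach is to use only that such a space is doubling and nearly Euclidean. This approach cannot work, since the Lang--Plaut problem~\cite{LP01} has a negative answer~\cite{OAI26}: doubling subsets of Hilbert space need not embed with bounded dimension and distortion. We use a different consequence of the assumption, namely that embeddings of small subsets can be \emph{extended} from place to place and from scale to scale. With it, we answer the question in the affirmative in quasi-polynomial time.

\subsection{Results}
Throughout the paper, $(X,\rho)$ is a metric space with $n\ge2$ points, $d\ge1$ is an integer, $D\ge1$, and $0<\eps\le1/2$. All algorithms are deterministic, and $\mathrm{poly}$ denotes a polynomial in the length of the input.

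\paragraph{The Approximation Scheme.}
Our main result is the following theorem.

\begin{theorem}\label{thm:main}
Given $X$, $d$, and $\eps$, we can find an embedding of $X$ into $\R^{O(d^2/\eps^2)}$ with distortion at most $(1+\eps)\,\opt_d(X)$ in time $2^{(d\log n/\eps)^{O(d^3/\eps)}}\cdot\mathrm{poly}$.
\end{theorem}

The space $X$ need not be Euclidean. The dimension does not depend on $n$, on the aspect ratio of $X$, or on $\opt_d(X)$. Note that this is a bicriteria guarantee: we compete with the best embedding into $\R^d$, not with the best embedding into the larger space. The theorem shows that the hardness result of~\cite{MS10} does not survive an increase of the dimension from $d$ to $O(d^2)$, unless NP has quasi-polynomial-time algorithms.

When the distortion is moderate, we can prescribe an interval for each distance separately. Let
\begin{equation}\label{eq:q}
q=\bigl((2D)^d\,\eps^{-1}\log n\bigr)^{c_0d^2/\eps},
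\end{equation}
where $c_0$ is a sufficiently large absolute constant. For fixed $d$, $D$, and $\eps$, we have $q=\mathrm{polylog}\,n$.

\begin{theorem}\label{thm:intervals}
Let $\ell$ and $u$ be functions on pairs of points with $\rho\le\ell\le u\le D\rho$. Suppose that some map $\varphi:X\to\R^d$ satisfies $\ell(x,y)\le\|\varphi(x)-\varphi(y)\|\le u(x,y)$ for all $x,y$. Then in time $2^q\cdot\mathrm{poly}$ we can find a map $F:X\to\R^{O(d^2/\eps^2)}$ such that for all $x,y$,
\[
\ell(x,y)\le\|F(x)-F(y)\|\le(1+\eps)\,u(x,y).
\]
\end{theorem}

We do not know whether the running time or the dimension in these theorems is optimal.

\begin{openproblem}
For fixed $d$ and $\eps$, can the embedding in Theorem~\ref{thm:main} be found in polynomial time? Can its dimension be made linear in $d$?
\end{openproblem}

\paragraph{From Local Extensions to Global Embeddings.}
The geometric content of the algorithm can be stated in terms of one-point extensions.

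\begin{definition}[Extendable family]
Let $\cF$ be a nonempty family of maps $f:S\to\R^d$, defined on subsets $S\subset X$, each satisfying $\rho(x,y)\le\|f(x)-f(y)\|\le D\rho(x,y)$ on its domain. We say that $\cF$ is $(q,D)$-extendable if it is closed under restriction and, for every $f\in\cF$ whose domain $S$ has fewer than $q$ points and every $x\in X$, it contains an extension of $f$ to $S\cup\{x\}$.
\end{definition}

If $\opt_d(X)\le D$, then the restrictions of one suitably scaled embedding form such a family. In general, the members of an extendable family need not be restrictions of any embedding of $X$. Nevertheless, a converse holds once we allow extra coordinates.

\begin{theorem}\label{thm:local}
Let $q$ be as in~\eqref{eq:q}. If $X$ has a $(q,D)$-extendable family of maps to $\R^d$, then $X$ embeds into $\R^{O(d^2/\eps^2)}$ with distortion at most $(1+\eps)D$.
\end{theorem}

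\paragraph{Applications.}
Let $A\subset X$ and $f:A\to\R^m$. Following~\cite{MMMR18}, we call $f':X\to\R^m\oplus\R^{m'}$ an outer extension of $f$ if $f'(a)=f(a)\oplus0$ for all $a\in A$. We can compute outer extensions with few coordinates whenever they exist.

\begin{corollary}\label{cor:outer}
Fix $d$, $D$, and $\eps$. If $f:A\to\R^m$ has an outer extension $X\to\R^d$ with distortion at most $D$, then in quasi-polynomial time we can find an outer extension $X\to\R^{O(d^2/\eps^2)}$ with distortion at most $(3+\eps)D$.
\end{corollary}

A terminal dimension reduction for $X\subset\R^m$ is a map on all of $\R^m$ that approximately preserves the distance between every point of $X$ and every point of $\R^m$. The construction of~\cite{MMMR18} has dimension $O(\log n/\eps^4)$, later improved to $O(\log n/\eps^2)$~\cite{NN19}. For sets with a nearly isometric low-dimensional embedding, we compute one whose dimension is independent of $n$.

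\begin{corollary}\label{cor:terminal}
Fix $d$ and $\eps$. If $X\subset\R^m$ and $\opt_d(X)\le1+\eps^2$, then in quasi-polynomial time we can find a terminal dimension reduction for $X$ into $\R^{O(d^2/\eps^4)}$ with distortion $1+O(\eps)$.
\end{corollary}

\paragraph{Prior Work.}
Approximating $\opt_d$ within a factor of $n^{\Omega(1/d)}$ is NP-hard for $d=1$~\cite{BCIS05} and for every fixed $d\ge2$~\cite{MS10}. For the line, there are approximation algorithms whose running time is exponential in a power of the distortion~\cite{NR15}. For an objective that averages the error over all pairs, additive approximation schemes are given in~\cite{ABH25}.

The earlier results closest to Theorem~\ref{thm:main} use the doubling dimension, which is $O(d\log(2D))$ when $\opt_d(X)\le D$. Abraham, Bartal, and Neiman~\cite{ABN08} obtain dimension proportional to the doubling dimension, with distortion $\mathrm{polylog}\,n$; see also~\cite{CGT10}. For Euclidean inputs, Gottlieb and Krauthgamer~\cite{GK15} and Bartal, Recht, and Schulman~\cite{BRS11} obtain dimension independent of $n$ and distortion $1+\eps$, but for a snowflake $\rho^{\alpha}$, $\alpha<1$, in place of $\rho$. We are not aware of an earlier quasi-polynomial-time algorithm that, for general fixed $d$ and $D$, keeps both the dimension and the distortion bounded.

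Several of our tools have known sources. Extendable families are winning strategies in the existential pebble game, and we find local solutions by the standard consistency algorithm for constraint satisfaction~\cite{KV00}. Our zigzag cuts are in the spirit of Bing's crooked separators~\cite{Bing51} and of the flattening of Lipschitz functions on purely unrectifiable sets~\cite{Bate20,AGPP22}. We restore lost length with Nash's spirals~\cite{Nash54}. Lemma~\ref{lem:clusters} is a weighted version of ball growing~\cite{LS93}. Section~\ref{sec:large} follows the scheme of Assouad's embedding~\cite{Ass83} in its low-dimensional forms~\cite{NN12,DS13}.

\paragraph{Roadmap.}
In Section~\ref{sec:cuts}, we construct partitions along whose boundaries a given map can be made almost constant. In Section~\ref{sec:round}, we use them to glue local embeddings. We prove Theorems~\ref{thm:intervals} and~\ref{thm:local} in Section~\ref{sec:atlas}, Theorem~\ref{thm:main} in Section~\ref{sec:large}, and the corollaries in Section~\ref{sec:apps}.

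\subsection{Preliminaries}
Logarithms are in base $2$, and $B(x,R)$ is the closed ball in $X$. For a map $F$ to Euclidean space, we write
\[
\rho_F(y,z)=\|F(y)-F(z)\|.
\]
An inequality such as ``$\rho_F\le L\rho$ on $S$'' refers to all pairs of points of $S$. An $r$-net of a set is a maximal subset with pairwise distances greater than $r$. If $\opt_d(X)\le D$, then a comparison of volumes in $\R^d$ gives, for all $R\ge r>0$, the packing bound
\begin{equation}\label{eq:pack}
\text{a subset of $B(x,R)$ with pairwise distances greater than $r$ has at most $(3DR/r)^d$ points.}
\end{equation}

\begin{theorem}[Kirszbraun~\cite{K34}]
Every $\lambda$-Lipschitz map from a subset of $\R^d$ to $\R^k$ extends to a $\lambda$-Lipschitz map from $\R^d$ to $\R^k$.
\end{theorem}

We use the next theorem only in Section~\ref{sec:apps}.

\begin{theorem}[{\cite[Theorems 1.2 and 1.5]{MMMR18}}]\label{thm:mmmr}
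Let $A\subset\R^k$ and let $f:A\to\R^m$ have distortion at most $D$. Then $f$ has an outer extension $\R^k\to\R^{m+k}$ with distortion at most $3D$. If $D=1+\eps$, then for every $p\in\R^k$ it has an outer extension $A\cup\{p\}\to\R^{m+1}$ with distortion $1+O(\sqrt\eps)$.
\end{theorem}

\section{Partitions with flat boundaries}\label{sec:cuts}
In this section, we show that every Lipschitz map can be perturbed, with almost no increase in distances, so that it is nearly constant around the boundary of a partition into small cells.

\medskip
\noindent\textit{Informal overview of the proof idea.}
Consider the function $f(x_1,x_2)=x_2$ on the plane, and suppose that we want to separate the left half-plane from the right one. We cannot make $f$ flat along a vertical line, because $f$ must keep growing along that line. So we replace the line with a zigzag whose segments are almost horizontal. Then $f$ changes slowly along the zigzag. Across the zigzag, we freeze $f$ in a thin strip and make up for the loss by increasing its slope slightly elsewhere. To flatten a second function, we repeat the construction inside the strip at a smaller scale.

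\subsection{Flattening one coordinate}
For $U\subset X$, let $\partial_wU$ be the set of points $x$ such that $B(x,w)$ meets both $U$ and $X\setminus U$.

\begin{lemma}\label{lem:zigzag}
Let $0<\eta\le1\le L$, $w>0$, and $w'=\eta^2w/(64L)$. Let $U\subset X$, and let $f:X\to\R$ satisfy $\rho_f\le L\rho$ on pairs at distance at most $w$. There exist $f':X\to\R$ and $U'\supset U$ such that
\begin{enumerate}[label=(\alph*)]
\item $|f'-f|\le\eta w/4$ and $\rho_{f'}\le\rho_f+3\eta L\rho$ on $X$;
\item every point of $U'$ is within distance $w/2$ of $U$, and $\partial_{w'}U'\subset\partial_wU$;
\item $f'$ is $2\eta$-Lipschitz on $B(x,w')$ for every $x\in\partial_{w'}U'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $U$ is $\emptyset$ or $X$, we take $f'=f$ and $U'=U$. Otherwise, let $b=\eta w/4$, $\gamma=\eta b/4$, and
\[
g(x)=\tfrac{\eta}{2}\bigl(\rho(x,U)-\rho(x,X\setminus U)\bigr).
\]
The function $g$ is $\eta$-Lipschitz and negative on $U$, and $x\in\partial_wU$ if and only if $|g(x)|\le2b$. Let $\zeta(\alpha)\in[0,b]$ be the distance from $\alpha\in\R$ to $2b\mathbb Z$, and define
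\[
U'=\{x: g(x)<\zeta(f(x))\}.
\]
Then $U\subset U'\subset\{g<b\}$, which gives the first part of (b).

Let $\med$ denote the median of three numbers. For $t\in[0,b]$ and $\beta\in\R$, put
\[
\Theta(t,\beta)=\frac{b}{b-2\gamma}\Bigl(\med\bigl(\gamma,\ \med(t-\gamma,\beta,t+\gamma),\ b-\gamma\bigr)-\gamma\Bigr)\in[0,b].
\]
This function is $(1+\eta)$-Lipschitz in each variable, $\Theta(0,\beta)=0$, and $\Theta(b,\beta)=b$. On the region $|t-\beta|\le\gamma$, it depends only on $\beta$. Hence the formula
\[
\Phi(2bj\pm t,\beta)=2bj\pm\Theta(t,\beta)\qquad(j\in\mathbb Z,\ t\in[0,b])
\]
defines a continuous function on $\R^2$. It is $(1+\eta)$-Lipschitz in each variable, and $|\Phi(\alpha,\beta)-\alpha|\le b$.

Let $f'=\Phi(f,g)$; then $|f'-f|\le b$. On pairs at distance at most $w$, we have $\rho_{f'}\le(1+\eta)(\rho_f+\eta\rho)\le\rho_f+3\eta L\rho$. On the other pairs, $\rho_{f'}\le\rho_f+2b\le\rho_f+\eta\rho$. This proves (a).

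Now let $x\in\partial_{w'}U'$. The map $(f,g)$ sends $B(x,w')$ into the rectangle
\[
P=\{(\alpha,\beta):|\alpha-f(x)|\le Lw',\ |\beta-g(x)|\le\eta w'\}.
\]
On $P$, the function $\zeta(\alpha)-\beta$ varies by at most $4Lw'=\gamma$, and it takes both a positive and a non-positive value. Therefore $|\zeta(\alpha)-\beta|\le\gamma$ on $P$. In particular, $|g(x)|\le b+\gamma\le2b$, which completes (b). Further, within $P$, the function $\Phi(\cdot,\beta)$ is constant between consecutive multiples of $b$. By continuity, $\Phi$ does not depend on $\alpha$ in $P$. Thus $\rho_{f'}\le(1+\eta)\eta\rho$ on $B(x,w')$, which proves (c).
\end{proof}

\subsection{Flattening a map}

\begin{lemma}\label{lem:cut}
Let $0<\delta\le1\le L$. Suppose that some $w$-net of $X$ has at most $J$ points in every ball of radius $6w$. Let $F:X\to\R^k$ satisfy $\rho_F\le2L\rho$ on pairs at distance at most $w$, and put $\theta=\delta^2/(43200L^3J^2k^2)$. There exist a partition of $X$ into cells of diameter at most $4w$ and a map $F':X\to\R^k$ such that
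\begin{enumerate}[label=(\alph*)]
\item $\|F'-F\|\le w$ and $\rho_{F'}\le\rho_F+\delta\rho$ on $X$;
\item $F'$ is $\delta$-Lipschitz on every ball of radius at most $\theta^kw$ that meets two cells.
\end{enumerate}
\end{lemma}

\begin{proof}
Greedily color the net with at most $J$ colors so that points of the same color are more than $6w$ apart. Let $\eta=\delta/(15LJk)$ and $w_j=\theta^jw$. Note that $\theta=\eta^2/(64\cdot3L)$.

We process the colors one by one. For color $c$, let $U_0$ be the union of the balls of radius $w$ around the net points of that color. For $j=1,\dots,k$, apply Lemma~\ref{lem:zigzag}, with parameters $\eta$, $3L$, and $w_{j-1}$, to the set $U_{j-1}$ and the $j$-th coordinate of the current map. This updates the coordinate and gives a set $U_j$. Put $V_c=U_k$. Let $F'$ be the map obtained after the last color.

Each coordinate is updated at most $J$ times, so its increments grow by at most $9\eta LJ\rho\le\delta\rho/k$ in total. In particular, the hypothesis of Lemma~\ref{lem:zigzag} holds with constant $3L$ throughout. Each point moves by at most $kJ\eta w/4\le w$. This proves (a).

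If $x\in\partial_{w_k}V_c$, then $x\in\partial_{w_j}U_j$ for every $j$. So the $j$-th coordinate is $2\eta$-Lipschitz on $B(x,w_k)$ right after its update for color $c$. At the end, its Lipschitz constant there is at most $2\eta+9\eta LJ\le\delta/k$. Hence $F'$ is $\delta$-Lipschitz on $B(x,w_k)$.

The sets $V_c$ cover $X$. Every point of $V_c$ is within distance $w+\sum_{j\ge 0}w_j/2\le2w$ of a unique net point of color $c$. Assign $x$ to this net point for the first $c$ with $x\in V_c$. The resulting cells have diameter at most $4w$, and cells of the same color are more than $2w$ apart. Thus, if $B(x,w_k)$ meets two cells, they have different colors $c<c'$, and $x\in\partial_{w_k}V_c$. This proves (b).
\end{proof}

\subsection{Separated clusters}
The cells in Lemma~\ref{lem:cut} depend on the map. We also need families of clusters that do not.

\begin{lemma}\label{lem:clusters}
Let $\sigma>0$ and $W\ge2$, let $N\ge1$ be an integer, and put $h=2WN\log(3n)$. Assume~\eqref{eq:pack} for $R/r=6Nh$. In time polynomial in $N$ and the input length, we can find families $\cQ_1,\dots,\cQ_N$ of subsets of $X$ with the following properties. The sets in each family have diameter at most $6h\sigma$ and are more than $\sigma$ apart. If $\mu$ of the families fail to cover some point, then $W^\mu\le(54DNh)^d$.
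\end{lemma}

\begin{proof}
Let $Y$ be a $\sigma$-net, and give each of its points weight $\omega=1$. We construct the families one at a time. For each family, we first make all points of $Y$ available and then repeat the following step until none is left. Pick an available point $p$, and let $Y_i$ be the set of available points in $B(p,3i\sigma)$. Take the least $i\ge0$ with $\omega(Y_{i+1}\setminus Y_i)\le\omega(Y_i)/(WN)$. Make $Y_i$ a cluster, multiply the weights in $Y_{i+1}\setminus Y_i$ by $W$, and make $Y_{i+1}$ unavailable.

The weight of the removed set $Y_{i+1}$ grows by a factor of at most $1+1/N$, so the total weight never exceeds $3n$. The minimality of $i$ gives $(1+\frac1{WN})^i\le3n$, and hence $i+1\le h$. Thus each removed set has diameter at most $6h\sigma$. It follows that the weight of $B(y,R)$ after we construct a family is at most $1+1/N$ times the weight of $B(y,R+6h\sigma)$ before. If $y\in Y$ is missed by $\mu$ families, then its final weight satisfies
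\[
W^\mu\le3\,|Y\cap B(y,6Nh\sigma)|\le(54DNh)^d.
\]
Clusters of one family are more than $3\sigma$ apart and have diameter at most $6(h-1)\sigma$. We obtain the required sets by attaching each point of $X$ to a fixed nearest point of $Y$.
\end{proof}

\section{Gluing local embeddings}\label{sec:round}
In this section, we turn a consistent system of local embeddings into one embedding of $X$. We fix bounds $\rho\le\ell\le u\le D\rho$.

\subsection{Charts and atlases}
We use the following parameters:
\begin{gather*}
T=\lceil4/\eps\rceil,\qquad N=2dT,\qquad k=3d,\qquad L=2Dd,\qquad \delta=\frac{\eps}{1000\log(2n)},\\
Z=\lceil(20D)^d/\delta\rceil,\qquad K=Z^{10},\qquad M=K^{k+7}.
\end{gather*}
Each of $N$, $k$, $L$, $1/\delta$, and $80000$ is at most $Z$. Below, a change of scale by a factor of $K$ absorbs a product of a few such quantities. We rescale $\rho$, $\ell$, and $u$ so that the least nonzero distance is $2$. Let $I$ be the least integer such that the diameter of $X$ is at most $M^I$.

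\begin{definition}[Chart]
A chart of radius $R$ at $x$ is an $L$-Lipschitz map $\psi:B(x,R)\to\R^d$ such that
\[
\ell-R/M^{T+1}\le\rho_\psi\le u+R/M^{T+1}\quad\text{on }B(x,R).
\]
Suppose that $B(y,R/M^T)\subset B(x,R)$. A continuation of $\psi$ at $y$ is a chart $\psi'$ of radius $R/M^T$ at $y$ such that $\rho_\psi\le\rho_{\psi'}+R/M^{T+1}$ on $B(y,R/M^T)$.
\end{definition}

\begin{definition}[Atlas]
An atlas is a set of charts with radii $M,M^2,\dots,M^{I+2T}$, at least one of each radius, with the following property. If $\psi$ is in the atlas, its radius $R$ is greater than $M^T$, and its domain contains $B(y,R/M^T)$, then the atlas contains a continuation of $\psi$ at $y$.
\end{definition}

\begin{theorem}\label{thm:glue}
Suppose that $X$ has an atlas and satisfies~\eqref{eq:pack} whenever $1\le R/r\le M^{T+2}$. Then there is a map $F:X\to\R^{6d^2T^2}$ with $\ell\le\rho_F\le(1+\eps)u$.
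\end{theorem}

\noindent\textit{Informal overview of the proof idea.}
We build maps to $\R^{3d}$ in rounds, from large scales to small ones. Near every point, the current map does not stretch distances much more than some chart does. In each round, we replace that chart by its continuations.

The difficulty is that continuations at neighboring points are unrelated at small scales. If we interpolated between them, the map would depend on several charts at once, and their number would multiply from round to round. Lemma~\ref{lem:cut} lets us avoid this. We change charts only where the map is almost constant, and there it is compatible with \emph{every} chart. The price is that some distances shrink, and we restore most of them by adding spirals. Finally, we take the direct sum of $TN$ such maps, chosen so that every pair of points is handled well by most of them.

\subsection{One round}
A round may stretch distances by a factor of $1+O(\delta)$, and there may be many more than $\log n$ rounds. So we charge each loss to a drop in the number of points in a ball. Let
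\[
\Lambda(x,R)=1+10\delta\log\frac{n}{|B(x,R)|},\qquad \lambda=1+10\delta\log(2n)=1+\frac{\eps}{100}.
\]

\begin{definition}
A map $F:X\to\R^k$ is $R$-controlled if for every $x\in X$ the atlas contains a chart $\psi$ of radius $M^TR$, whose domain contains $B(x,R)$, such that
\[
\rho_F\le\Lambda(x,R)\,\rho_\psi+4\delta\rho\quad\text{on }B(x,R).
\]
\end{definition}

For a given $R$, put $w=R/K$ and $s_j=R/K^{k+j}$ for $j=1,\dots,7$. Thus $s_1=w/K^k$ and $s_7=R/M$.

\begin{lemma}\label{lem:round}
Under the assumptions of Theorem~\ref{thm:glue}, let $R=M^i$ with $1\le i<I+T$, and let $F$ be $R$-controlled. Let $\cQ$ be a family of sets of diameter at most $s_4/2$ that are more than $s_5$ apart. There is a map $F':X\to\R^k$ such that
\begin{enumerate}[label=(\arabic*)]
\item $\|F'-F\|\le\delta R$ on $X$;
\item $F'$ is $(R/M^T)$-controlled;
\item $\rho_{F'}(y,z)\le(\lambda+9\delta)\,u(y,z)$ if $R/M^T\le\rho(y,z)\le R$;
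\item $\rho_{F'}(y,z)\ge(1-6\delta)\,\ell(y,z)$ if $R/M^T\le\rho(y,z)\le R/M$ and $\cQ$ covers $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $F'$ in four steps.

\paragraph{Step 1: collapsing heavy balls.}
Call $x$ \emph{heavy} if $|B(x,s_7)|>|B(x,R/2)|/2$. If two heavy points are within distance $R/4$, then their balls of radius $s_7$ intersect. Indeed, otherwise the center of the ball with fewer points would not be heavy. Let $H$ be a maximal set of heavy points that are more than $R/4$ apart. Then every heavy point is within distance $2s_7\le w$ of $H$.

For $p\in H$, let $\chi_p:X\to[0,1]$ be a $(16/R)$-Lipschitz function equal to $1$ on $B(p,R/16)$ and to $0$ outside $B(p,R/8)$. These functions have disjoint supports. Let $\pi$ be the nearest-point projection onto the ball of radius $12Lw$ around the origin in $\R^k$. Define
\[
F_1=F-\sum_{p\in H}\chi_p\cdot\pi\bigl(F-F(p)\bigr).
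\]
Since $F$ is $2L$-Lipschitz on $B(p,R)$, the map $F_1$ is constant on $B(p,6w)$ for each $p\in H$.

The map $v\mapsto v-\pi(v)$ is $1$-Lipschitz, and hence so is $v\mapsto v-t\pi(v)$ for every $t\in[0,1]$. Taking $t=\chi_p(y)$, we see that subtracting the term of $p$ increases the distance between the images of $y$ and $z$ by at most $12Lw\,|\chi_p(y)-\chi_p(z)|$. At most two terms affect a given pair, so
\[
\rho_{F_1}\le\rho_F+(384L/K)\rho\le\rho_F+\delta\rho .
\]

\paragraph{Step 2: cutting.}
Apply Lemma~\ref{lem:cut} to $F_1$ with $J=(18D)^d$. Here $1/\theta\le Z^8\le K$. We get cells of diameter at most $4w$ and a map $F_2$ with $\rho_{F_2}\le\rho_{F_1}+\delta\rho\le\rho_F+2\delta\rho$. The map $F_2$ is $2L$-Lipschitz on every ball of radius $R$. It is $\delta$-Lipschitz on every ball of radius at most $s_1$ that meets two cells, and on every ball $B(p,6w)$ with $p\in H$.

\paragraph{Step 3: changing charts.}
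In each cell $C$, pick a point $x_C$. Let $\psi$ be the chart that controls $F$ at $x_C$, and let $\psi_C$ be a continuation of $\psi$ at $x_C$ from the atlas. It is defined on $B(x_C,R)$. Let $\lambda_C=1$ if $C\subset B(p,6w)$ for some $p\in H$, and $\lambda_C=\Lambda(x_C,R)+10\delta$ otherwise. Then $1\le\lambda_C\le\lambda\le2$.

\begin{claim}\label{cl:charge}
If $C\subset B(x,5w)$, then $\lambda_C\le\Lambda(x,s_7)$.
\end{claim}
\begin{proof}
If $x$ is heavy, then $\lambda_C=1$. Otherwise, $|B(x_C,R)|\ge|B(x,R/2)|\ge2|B(x,s_7)|$, and so $\Lambda(x_C,R)+10\delta\le\Lambda(x,s_7)$.
\end{proof}

On $C$, both $\rho$ and $\rho_\psi$ are at most $\rho_{\psi_C}+s_7$. Also, $\rho_{F_2}\le\delta\rho$ in the first case of the definition of $\lambda_C$, and $\rho_{F_2}\le\Lambda(x_C,R)\rho_\psi+6\delta\rho$ in the second. In both cases,
\begin{equation}\label{eq:dom}
\rho_{F_2}\le\frac{\lambda_C}{1+\delta}\,(\rho_{\psi_C}+s_7)\quad\text{on }C.
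\end{equation}
Let $S$ be a maximal subset of $C$ whose images under $\psi_C$ are at least $s_7/\delta$ apart. By~\eqref{eq:dom}, $\rho_{F_2}\le\lambda_C\rho_{\psi_C}$ on $S$. The Kirszbraun theorem gives a $\lambda_C$-Lipschitz map $g:\R^d\to\R^k$ with $g\circ\psi_C=F_2$ on $S$. By~\eqref{eq:dom} and the maximality of $S$, we have $\|g\circ\psi_C-F_2\|\le4s_7/\delta$ on $C$.

Let $g_C(v)$ be the average of $g$ over the cube $v+[0,s_3]^d$. The map $g_C$ is $\lambda_C$-Lipschitz, and $\|g_C-g\|\le2ds_3$. Its derivative $\nabla g_C(v)$ is the average of $\nabla g$ over the same cube. The symmetric difference of the cubes at $v$ and $v'$ has relative volume at most $2d\|v-v'\|/s_3$. Hence $\nabla g_C$ is $(4d/s_3)$-Lipschitz in the operator norm.

The map $E_C=g_C\circ\psi_C-F_2$ is $4L$-Lipschitz on $C$, and $\|E_C\|\le3ds_3$ there. For $y\in C$, define
\[
\chi(y)=\med\bigl(0,\ 4\rho(y,X\setminus C)/s_1-1,\ 1\bigr),\qquad F_3(y)=F_2(y)+\chi(y)E_C(y),
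\]
with $\chi=1$ if $C=X$. The next claim says that, near every point, $F_3$ is essentially a function of a single chart.

\begin{claim}\label{cl:local}
Let $x\in C$. The map $F_3-\chi(x)\,g_C\circ\psi_C$ is $2\delta$-Lipschitz on $B(x,s_2)$. There is a linear map $A_x:\R^d\to\R^k$ of norm at most $\lambda_C$ such that $F_3-A_x\psi_C$ is $3\delta$-Lipschitz on $B(x,s_4)$.
\end{claim}
\begin{proof}
Let $t=\chi(x)$. Suppose that $B(x,s_2)$ meets two cells. Then each of its points is within distance $2s_2\le s_1/4$ of a cell other than its own. So $\chi=0$ on this ball, and $F_3=F_2$ is $\delta$-Lipschitz there.

Otherwise, $B(x,s_2)\subset C$, and on this ball
\[
F_3-t\,g_C\circ\psi_C=(1-t)F_2+(\chi-t)E_C.
\]
The first term is $\delta$-Lipschitz, since either $t=1$ or $B(x,s_1)$ meets two cells. The Lipschitz constant of the second term is at most $(4s_2/s_1)\cdot4L+(4/s_1)\cdot3ds_3\le\delta$.

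For the second statement, let $A_x=t\,\nabla g_C(\psi_C(x))$. On the ball of radius $Ls_4$ around $\psi_C(x)$, the map $tg_C-A_x$ is $(4dL/K)$-Lipschitz. Its composition with $\psi_C$ is therefore $\delta$-Lipschitz on $B(x,s_4)$.
\end{proof}

\paragraph{Step 4: adding spirals.}
For each $Q\in\cQ$, pick $x_Q\in Q$. Let $C(Q)$ be the cell of $x_Q$, and let $A=A_{x_Q}$. Choose an orthonormal basis $e_1,\dots,e_d$ of $\R^d$ such that the vectors $Ae_j$ are orthogonal, and write $v_j=\langle v,e_j\rangle$. Let $\alpha_j=\|Ae_j\|$ and $\beta_j=\sqrt{\max(0,1-\alpha_j^2)}$. Since $k=3d$, there are orthonormal vectors $a_1,b_1,\dots,a_d,b_d$ orthogonal to the range of $A$. Define
\[
\tau_Q(v)=s_6\sum_{j=1}^d\beta_j\bigl(\cos(v_j/s_6)\,a_j+\sin(v_j/s_6)\,b_j\bigr).
\]
For $t\in[0,1]$ and $v,\xi\in\R^d$, we have
\begin{equation}\label{eq:spiral}
\|(A+t\tau_Q)(v+\xi)-(A+t\tau_Q)(v)\|^2=\sum_{j=1}^d\Bigl(\alpha_j^2\xi_j^2+t^2\beta_j^2\bigl(2s_6\sin\tfrac{\xi_j}{2s_6}\bigr)^2\Bigr).
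\end{equation}
Since $1\le\alpha_j^2+\beta_j^2\le\lambda_{C(Q)}^2$, this is always at most $\lambda_{C(Q)}^2\|\xi\|^2$. It is at least $(1-\delta)^2\|\xi\|^2$ when $t=1$ and $\|\xi\|\le\delta s_6$.

Let $\chi_Q=\max(0,1-4\rho(\cdot,Q)/s_5)$. The supports of these functions are more than $s_5/2$ apart. Finally, let
\[
F'=F_3+\sum_{Q\in\cQ}\chi_Q\cdot\tau_Q\circ\psi_{C(Q)}.
\]
Note that $\|F'-F_3\|\le ds_6$. We now verify the four conditions.

\medskip
\noindent\textbf{Condition (1).}
The four steps move each point by at most $12Lw+w+3ds_3+ds_6\le\delta R$.

\medskip
\noindent\textbf{Condition (2).}
Fix $x$, and let $U=B(x,s_5/8)$. This ball meets the support of at most one function $\chi_Q$. If it meets none, let $C$ be the cell of $x$; then $F'=F_3$ on $U$. If it meets the support of $\chi_Q$, let $C=C(Q)$; then $U\subset B(x_Q,s_4)$. In the latter case, Claim~\ref{cl:local} gives, for $y,z\in U$ and $t=\chi_Q(y)$,
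\begin{equation}\label{eq:compare}
\bigl|\rho_{F'}(y,z)-\rho_{(A+t\tau_Q)\circ\psi_C}(y,z)\bigr|\le\bigl(3\delta+4ds_6/s_5\bigr)\rho(y,z)\le4\delta\rho(y,z).
\end{equation}
Using Claim~\ref{cl:local} in the former case, and~\eqref{eq:spiral} and~\eqref{eq:compare} in the latter, we get
\begin{equation}\label{eq:new}
\rho_{F'}\le\lambda_C\rho_{\psi_C}+4\delta\rho\quad\text{on }U.
\end{equation}
In both cases $C\subset B(x,5w)$, so Claim~\ref{cl:charge} gives $\lambda_C\le\Lambda(x,s_7)\le\Lambda(x,R/M^T)$. The chart $\psi_C$ has radius $R$, and its domain contains $U\supset B(x,R/M^T)$. Thus $F'$ is $(R/M^T)$-controlled.

\medskip
\noindent\textbf{Condition (3).}
We consider three ranges of $\rho=\rho(y,z)$.
\begin{itemize}
\item If $\rho\le s_5/8$, we use~\eqref{eq:new} with $x=y$.
\item If $s_5/8<\rho\le s_2$, then Claim~\ref{cl:local} gives $\rho_{F'}\le\rho_{F_3}+2ds_6\le\lambda\rho_{\psi_C}+3\delta\rho$, where $C$ is the cell of $y$.
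\item If $s_2<\rho\le R$, then $\rho_{F'}\le\rho_{F_2}+8ds_3\le\lambda\rho_\psi+7\delta\rho$, where $\psi$ controls $F$ at $y$.
\end{itemize}
The additive error of the chart is $R/M^{T+1}$ in the first two cases and $s_7$ in the third. In each case it is at most $\delta\rho$. Hence $\rho_{F'}\le\lambda(u+\delta\rho)+7\delta\rho\le(\lambda+9\delta)u$.

\medskip
\noindent\textbf{Condition (4).}
Let $y\in Q$ and $C=C(Q)$. Then $\chi_Q(y)=1$ and $\rho_{\psi_C}(y,z)\le Ls_7\le\delta s_6$. By~\eqref{eq:spiral} and~\eqref{eq:compare}, for this pair,
\[
\rho_{F'}\ge(1-\delta)\rho_{\psi_C}-4\delta\rho\ge(1-\delta)(\ell-\delta\rho)-4\delta\rho\ge(1-6\delta)\ell.\qedhere
\]
\end{proof}

\subsection{Assembling the embedding}
\begin{proof}[Proof of Theorem~\ref{thm:glue}]
For each $R=M^i$ with $1\le i<I+T$, apply Lemma~\ref{lem:clusters} with $\sigma=s_5$ and $W=Z^6$. Then $h\le2Z^8$, so $6h\sigma\le s_4/2$ and $54DNh\le W^2$. We get families $\cQ_{i,1},\dots,\cQ_{i,N}$ that satisfy the assumptions of Lemma~\ref{lem:round}. Every point is covered by all but at most $2d=N/T$ of them.

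For each residue $b$ modulo $T$ and each $m\in\{1,\dots,N\}$, we define a map $F_{b,m}:X\to\R^k$. Start with the zero map. For the indices $i\equiv b\pmod T$ with $1\le i<I+T$, in decreasing order, apply Lemma~\ref{lem:round} with $R=M^i$ and the family $\cQ_{i,m}$. The first index is at least $I$. So the atlas has a chart of radius $M^{i+T}$ defined on all of $X$, and the zero map is $M^i$-controlled. Condition (2) provides the hypothesis for each later round.

Consider distinct points $y,z$, and let $M^{j-1}<\rho(y,z)\le M^j$. Given $b$, let $i\in\{j,\dots,j+T-1\}$ satisfy $i\equiv b$. Then $M^{i-T}<\rho(y,z)\le M^i$. By condition (1), the rounds that follow round $i$ move each point by at most $2\delta M^{i-T}\le2\delta\rho(y,z)$ in total. So condition (3) gives
\[
\rho_{F_{b,m}}(y,z)\le(\lambda+13\delta)\,u(y,z)
\]
for all $b$ and $m$. If $i\ne j$ and $\cQ_{i,m}$ covers $y$, then condition (4) gives
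\[
\rho_{F_{b,m}}(y,z)\ge(1-10\delta)\,\ell(y,z).
\]
This holds for at least a $(1-1/T)^2$ fraction of the pairs $(b,m)$. Therefore the map $F=(TN)^{-1/2}\bigoplus_{b,m}F_{b,m}$ satisfies
\[
(1-1/T)(1-10\delta)\,\ell\le\rho_F\le(\lambda+13\delta)\,u.
\]
The ratio of the two constants is at most $1+\eps$, so it remains to rescale $F$. The dimension is $TNk=6d^2T^2$.
\end{proof}

\section{Finding an atlas}\label{sec:atlas}
In this section, we prove Theorems~\ref{thm:intervals} and~\ref{thm:local}. For each point $x$ and each radius $R\in\{M,\dots,M^{I+2T}\}$, put $r=R/M^{T+2}$ and fix an $r$-net $Y_{x,R}$ of $B(x,R)$. The additive error allowed in a chart of radius $R$ is $Mr\ge8Lr$. Under~\eqref{eq:pack}, each net has at most
\[
q_0=(3DM^{T+2})^d=Z^{O(d^2/\eps)}
\]
points. We choose $c_0$ in~\eqref{eq:q} so that $q$ exceeds a sufficiently large constant power of $q_0$.

For a $2D$-Lipschitz map $f:Y_{x,R}\to\R^d$, define $\bar f:B(x,R)\to\R^d$ coordinatewise by McShane's formula
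\[
\bar f_j(y)=\min_{p\in Y_{x,R}}\bigl(f_j(p)+2D\rho(y,p)\bigr).
\]
The map $\bar f$ extends $f$ and is $L$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:intervals}]
The existence of $\varphi$ implies~\eqref{eq:pack}. For each $x$ and $R$, list all $2D$-Lipschitz maps $f$ from $Y_{x,R}$ to the points of $(r/d)\mathbb Z^d$ of norm at most $2DR$. There are at most $q_0^{2q_0}$ such maps. Keep those extensions $\bar f$ that are charts. Then, as long as some remaining chart lacks a continuation required by the definition of an atlas, delete that chart. This takes time $2^{O(q_0\log q_0)}\cdot\mathrm{poly}$.

We claim that the remaining charts form an atlas; that is, some chart of each radius survives. Round $\varphi-\varphi(x)$ on $Y_{x,R}$ to the nearest grid points, and call the result $f_{x,R}$. The rounding error is at most $r/2$, so $f_{x,R}$ is on the list. The map $\psi_{x,R}=\bar f_{x,R}$ differs from $\varphi-\varphi(x)$ by at most $(L+D+\frac12)r\le2Lr$. Hence $|\rho_{\psi_{x,R}}-\rho_\varphi|\le4Lr$ on $B(x,R)$. It follows that $\psi_{x,R}$ is a chart, and that $\psi_{y,R/M^T}$ is a continuation of it whenever $B(y,R/M^T)\subset B(x,R)$. So none of the charts $\psi_{x,R}$ is ever deleted.

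It remains to run the construction from Theorem~\ref{thm:glue}. Each of its steps is explicit, except for the map $g_C$ in Step~3. We need $g$ only on a cube of side $4LR$ centered at $\psi_C(x_C)$. A grid of mesh $s_7/K$ in this cube has at most $q_0$ points. By convex programming, we find a $\lambda_C$-Lipschitz map on the union of this grid and $\psi_C(S)$ that matches the prescribed values up to $s_7$. Any Kirszbraun extension of it can serve as $g$.

The multilinear interpolant of the grid values is within $s_7$ of $g$, and its cube average is an explicit piecewise polynomial map. A partial derivative of a cube average is the difference of two face averages divided by $s_3$. So this map differs from $g_C$ by at most $s_7$ in value and $2ds_7/s_3$ in derivative, and we use it in place of $g_C$. In Step~4, we may use any matrix of norm at most $\lambda_C$ within $1/K$ of $A_x$. After each round, we round the coordinates to multiples of $1/K$. Since all distances exceed $1$, these approximations add less than $\delta\rho/10$ to the distance estimates. The proof of Lemma~\ref{lem:round} has room for this, because every term that we bounded by $\delta$ through the choice of $K$ is in fact at most $\delta/2$. Thus the construction takes time $q_0^{O(1)}\cdot\mathrm{poly}$.
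\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\cF$ be the extendable family, and put $\ell=\rho$ and $u=D\rho$. Every set of at most $q$ points is the domain of a member of $\cF$. A violation of~\eqref{eq:pack} with $R/r\le M^{T+2}$ would be witnessed by at most $q_0+2\le q$ points, so there is no such violation.

Consider all maps $\bar f$, where $f\in\cF$ is defined on one of the nets $Y_{x,R}$. Passing to nearest net points shows that $\rho-4Lr\le\rho_{\bar f}\le D\rho+4Lr$. So each $\bar f$ is a chart. Suppose that $R'=R/M^T\ge M$ and $B(y,R')\subset B(x,R)$. Since $2q_0\le q$, we can extend $f$ within $\cF$, one point at a time, to $Y_{x,R}\cup Y_{y,R'}$. Let $f'\in\cF$ be the restriction of this extension to $Y_{y,R'}$. Every point of $B(y,R')$ is within distance $r$ of both nets, so $\|\bar f-\bar{f'}\|\le2Lr+2Dr\le3Lr$ on this ball. Hence $\bar{f'}$ is a continuation of $\bar f$ at $y$. These charts form an atlas, and Theorem~\ref{thm:glue} applies.
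\end{proof}

\section{The case of large distortion}\label{sec:large}
For fixed $d$ and $\eps$, Theorem~\ref{thm:intervals} gives quasi-polynomial time when $D\le\mathrm{polylog}\,n$. We now show that for larger $D$ the packing bound alone is enough.

\begin{lemma}\label{lem:large}
There is an absolute constant $c_1$ with the following property. If $\opt_d(X)\le D$ and $D\ge(c_1d\log(2n))^{10}$, then in time polynomial in $d$ and the input length we can embed $X$ into $\R^{O(d^2)}$ with distortion at most $D$.
\end{lemma}

\begin{proof}
In this proof, let $W=D^{1/10}$, $N=14d$, and $k=86d$. We use the scales $s=W^{4j}$, $j\in\mathbb Z$, for which some distance in $X$ lies in $(2s,2W^4s]$. At scale $s$, apply Lemma~\ref{lem:clusters} with $\sigma=s/W^2$. If $c_1$ is large enough, then $6h\le W^2$ and $54DNh\le W^{13}$. So the clusters have diameter at most $s$, and every point is missed by at most $13d<N$ families.

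Fix $m\in\{1,\dots,N\}$ and consider the $m$-th family at every scale. At scale $s$, let $\hat\rho$ be the shortest-path pseudometric obtained after setting all distances of at most $\sigma/(4n)$ to zero. Then $\rho-\sigma/4\le\hat\rho\le\rho$. For a cluster $Q$, let
\[
\phi_Q=\max\bigl(0,\ \sigma/4-\hat\rho(\cdot,Q)\bigr).
\]
This function vanishes at distance $\sigma/2$ or more from $Q$, so the supports at one scale are disjoint. We define $F_m=\sum_Q\phi_Qv_Q$, where the sum is over all scales and the $v_Q$ lie in the unit ball of $\R^k$.

Consider a pair at distance $\rho$. A scale with $\sigma\ge4n\rho$ contributes nothing to the distance between the images. Any other scale contributes at most $\min(2\rho,\sigma/2)$. Thus $F_m$ is $O(\log(2n))$-Lipschitz, and $F=\bigoplus_mF_m$ is $W$-Lipschitz, whatever vectors we choose.

We choose the vectors one at a time, from large scales to small ones. Let $Y_s$ be an $(s/W^6)$-net of $X$. When we add the term of a cluster $Q$ of scale $s$, we require that the new partial sum $G$ satisfy
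\begin{equation}\label{eq:greedy}
\rho_G(y,z)\ge|\phi_Q(y)-\phi_Q(z)|/W
\end{equation}
for all $y,z\in Y_s$ within distance $3W^4s$ of a fixed point of $Q$. By~\eqref{eq:pack}, there are at most $(9DW^{10})^{2d}\le W^{42d}$ such pairs. Each pair forbids at most an open ball of radius $1/W$ for $v_Q$, and hence at most one point of $(2/W)\mathbb Z^k$. The unit ball contains at least $(W/(2\sqrt k))^k\ge W^{43d}$ points of this grid. So a valid choice exists, and we find it after at most $n^2+1$ trials.

Now let $2s<\rho(y,z)\le2W^4s$. Choose $m$ such that $y$ lies in a cluster $Q$ of the $m$-th family at scale $s$. Let $y'$ and $z'$ be points of $Y_s$ nearest to $y$ and $z$. Then $\phi_Q(y')\ge\sigma/8$ and $\phi_Q(z')=0$. By~\eqref{eq:greedy}, the images of $y'$ and $z'$ are at least $\sigma/(8W)$ apart right after we process $Q$.

At most one later cluster $Q'$ of scale $s$ affects this pair, and only through $z'$. If $\phi_{Q'}(z')\le\sigma/(16W)$, then the distance remains at least $\sigma/(16W)$. Otherwise, it is at least $\sigma/(16W^2)$ by~\eqref{eq:greedy} for $Q'$. In both cases it is at least $s/(16W^4)$. The smaller scales move each point by at most $s/W^6$ in total. Therefore
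\[
\rho_{F_m}(y,z)\ge\frac{s}{16W^4}-\frac{2s}{W^6}-\frac{2s}{W^5}\ge\frac{s}{32W^4}\ge\frac{\rho(y,z)}{64W^8}.
\]
The distortion of $F$ is at most $64W^9\le D$, and its dimension is $Nk=O(d^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta$ be the aspect ratio of $X$. Any bijection from $X$ to $\{1,\dots,n\}$ shows that $\opt_d(X)\le n\Delta$. We try all values $D=(1+\eps/3)^j$ between $1$ and $2n\Delta$. If $D\ge(c_1d\log(2n))^{10}$, we run the algorithm from Lemma~\ref{lem:large}. Otherwise, we run the algorithm from Theorem~\ref{thm:intervals} with $\ell=\rho$, $u=D\rho$, and accuracy $\eps/3$; in this case $q=(d\log n/\eps)^{O(d^3/\eps)}$. We abandon any run that fails or exceeds its time bound, and we output the embedding of least distortion among those found. The run with the least $D\ge\opt_d(X)$ succeeds and gives distortion at most $(1+\eps/3)^2\opt_d(X)\le(1+\eps)\opt_d(X)$.
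\end{proof}

\section{Applications -- outer extensions and terminal dimension reductions}\label{sec:apps}

\begin{proof}[Proof of Corollary~\ref{cor:outer}]
If $|A|\le1$, we translate the embedding from Theorem~\ref{thm:main}. So assume that $|A|\ge2$. Let $\eps'=\eps/20$ and $D'=(1+\eps')D$, and let $\varphi:X\to\R^d$ be the assumed outer extension. Any one pair of points of $A$ determines the scale of $\varphi$ up to a factor of $D$. By trying $O(\log(2D)/\eps)$ rescalings of $\rho$, we may assume that $\rho\le\rho_\varphi\le D'\rho$.

Let $\ell=u=\rho_f$ on pairs in $A$, and let $\ell=\rho$ and $u=D'\rho$ on all other pairs. Theorem~\ref{thm:intervals}, with accuracy $\eps'$, gives a map $F:X\to\R^k$, where $k=O(d^2/\eps^2)$. Its distortion is at most $(1+\eps')D'$, and the map $f\circ F^{-1}:F(A)\to\R^m$ has distortion at most $1+\eps'$. By Theorem~\ref{thm:mmmr}, the latter map has an outer extension $h:\R^k\to\R^{m+k}$ with distortion at most $3(1+\eps')$. The map $h$ is built in~\cite{MMMR18} from two Kirszbraun extensions, so we can evaluate it on $F(X)$ by convex programming. Then $h\circ F$ is an outer extension of $f$ with distortion at most $3(1+\eps')^3D<(3+\eps)D$. Since $m\le d$, its dimension is $O(d^2/\eps^2)$.
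\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:terminal}]
By Theorem~\ref{thm:main} with accuracy $\eps^2$, we find an embedding $g:X\to\R^k$ with distortion $1+O(\eps^2)$, where $k=O(d^2/\eps^4)$. We now proceed as in~\cite{MMMR18}. For each $p\in\R^m$, Theorem~\ref{thm:mmmr} gives an outer extension $g_p:X\cup\{p\}\to\R^{k+1}$ of $g$ with distortion $1+O(\eps)$, which we can compute in polynomial time by semidefinite programming. All maps $g_p$ agree on $X$, so $p\mapsto g_p(p)$ is the required terminal dimension reduction.
\end{proof}

\end{document}
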